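\documentclass[reqno,11pt]{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\esup}{\operatorname{ess\,sup}}

\title[Cyclical monotonicity and overlapping marginals]{Sufficiency of $c$-cyclical monotonicity in optimal transport with overlapping marginals: a classification for continuous costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

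\begin{document}

\begin{abstract}
We consider multimarginal transport problems in which the joint laws of several, possibly overlapping, groups of coordinates are prescribed. We determine all the families of groups for which $c$-cyclical monotonicity implies optimality for every continuous cost on compact metric spaces. For the integral cost and marginals absolutely continuous with respect to a product measure, they are the acyclic families. For the integral cost and arbitrary marginals, they are those in which the overlaps of each group with the others form a chain. For the supremal cost, they are those in which all the overlaps form a single chain. If all $k$-dimensional marginals on $[0,1]^N$ are prescribed to be Lebesgue, $2\le k<N$, we show that a Baire-generic plan is $c$-cyclically monotone for all costs at once.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Optimal transport problems with overlapping marginals}

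Let $X_1,\dots,X_N$ be Polish spaces, let $V=\{1,\dots,N\}$ and $X=\prod_{i\in V}X_i$. For $A\subset V$ we put $X_A=\prod_{i\in A}X_i$, and we denote by $x_A$ and $\beta_A$ the projections on $X_A$ of a point $x$ and of a measure $\beta$. The space $X_\emptyset$ is a single point. A \emph{pattern} is a family $\Hc$ of subsets of $V$ which covers $V$ and in which no member contains another. Given probability measures $\mu_A$ on $X_A$, $A\in\Hc$, the set of \emph{plans} is
\[
\Pi:=\{\gamma\in\mathcal P(X)~|~\gamma_A=\mu_A\text{ for all }A\in\Hc\}.
\]
We always assume $\Pi\neq\emptyset$, so that $\mu_S$ is defined for each subset $S$ of a member of $\Hc$. For a cost $c$ on $X$ we study the \emph{integral case}
\[
\min_{\gamma\in\Pi}C[\gamma],\qquad C[\gamma]:=\int_Xc\,d\gamma,\tag{P}
\]
and the \emph{$\sup$ case}
\[
\min_{\gamma\in\Pi}C_\infty[\gamma],\qquad C_\infty[\gamma]:=\gamma\text{-}\esup c.\tag{P$_\infty$}
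\]
The pattern of singletons gives the usual multimarginal problems. General patterns go back to Vorob'ev \cite{Vor} and Kellerer \cite{Kel}, and they are used to bound risks under partial information on dependence \cite{EP}. The pattern of all $k$-element sets gives the multistochastic problem of Gladkov, Kolesnikov and Zimin \cite{GKZ1,GKZ2}.

Cyclical monotonicity is necessary for optimality in (P) whatever the pattern. The purpose of this paper is to find the patterns for which it is sufficient, in both problems.

\subsection{Cyclical monotonicity, three classes of patterns, and the main theorems}
Measures are nonnegative unless we say otherwise. We call $\alpha'$ a \emph{competitor} of a finitely supported measure $\alpha$, and write $\alpha'\sim\alpha$, if $\alpha'_A=\alpha_A$ for all $A\in\Hc$. A competitor is again finitely supported.

\begin{definition}\label{def:cm}
A set $\Gamma\subset X$ is \emph{$c$-cyclically monotone} (CM) if $C[\alpha]\le C[\alpha']$ for every nonzero finitely supported measure $\alpha$ on $\Gamma$ and every $\alpha'\sim\alpha$. It is \emph{infinitely $c$-cyclically monotone} (ICM) if the same holds with $C_\infty$ in place of $C$. It is \emph{rigid} if each such $\alpha$ is its own only competitor. A plan has one of these properties if it is concentrated on a Borel set which has it.
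\end{definition}

For the pattern of singletons, CM and ICM are the familiar conditions stated with permutations; see \cite[Definition 1.1]{Gri} and \cite[Proposition 1.6]{DK}. For general patterns, CM is the finite minimality of Beiglb\"ock and Griessler \cite{BG}. A rigid plan is CM and ICM for every cost.

\begin{definition}\label{def:patterns}
The \emph{overlaps} of $\Hc$ are the sets $A\cap B$, where $A,B\in\Hc$ are distinct. A \emph{chain} is a family of sets totally ordered by inclusion. The pattern $\Hc$ is
\begin{itemize}
\item \emph{nested} if its overlaps form a chain;
\item \emph{hierarchical} if, for each fixed $A\in\Hc$, the overlaps $A\cap B$ form a chain;
\item \emph{acyclic} if it can be listed as $A_1,\dots,A_n$ so that for each $j\ge2$ there is $p(j)<j$ with
\begin{equation}\label{rip}
A_j\cap(A_1\cup\dots\cup A_{j-1})\subset A_{p(j)}.
\end{equation}
\end{itemize}
\end{definition}

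Nested patterns are hierarchical. Hierarchical patterns are acyclic, since they satisfy \eqref{rip} in any order. The singletons and $\{12,23\}$ are nested. The pattern
\[
\mathsf D:=\{12,23,45,56\}
\]
is hierarchical but not nested, the path
\[
\mathsf P:=\{12,23,34\}
\]
is acyclic but not hierarchical, and $\{12,23,13\}$ is not acyclic. Acyclicity is the condition under which consistent marginals always admit a plan \cite{Vor,Kel}. The hierarchical condition is known in database theory \cite{DS}.

We say that the marginals are \emph{absolutely continuous} if there are probability measures $\lambda_i$ on $X_i$ such that $\mu_A\ll\bigotimes_{i\in A}\lambda_i$ for all $A\in\Hc$. This covers marginals with Lebesgue densities and marginals on countable spaces. Our main results are the following.

\begin{theorem}[The integral case]\label{thm:int}\hfill
\begin{enumerate}
\item[(a)] Assume that $\Hc$ is hierarchical, or that $\Hc$ is acyclic and the marginals are absolutely continuous. Let $c:X\to\R$ be continuous, with
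\begin{equation}\label{bound}
|c(x)|\le\sum_{A\in\Hc}h_A(x_A)\quad\text{for some $\mu_A$-integrable Borel functions }h_A:X_A\to[0,\infty).
\end{equation}
Then a plan is optimal for {\rm(P)} if and only if it is CM.
\item[(b)] If $\Hc$ is not hierarchical, there are compact metric spaces, marginals, a continuous real cost, and a plan which has CM support and is not optimal for {\rm(P)}.
\item[(c)] If $\Hc$ is not acyclic, the marginals in {\rm(b)} can be chosen to be product measures. There is also a non-optimal CM plan on $[0,1]^N$ with Lebesgue marginals and a polynomial cost.
\end{enumerate}
\end{theorem}

\begin{theorem}[The $\sup$ case]\label{thm:sup}\hfill
\begin{enumerate}
\item[(a)] Assume that $\Hc$ is nested, that the marginals have compact support, and that $c:X\to\R\cup\{+\infty\}$ is continuous. Then every ICM plan is optimal for {\rm(P$_\infty$)}.
\item[(b)] If $\Hc$ is not nested, there are compact metric spaces, absolutely continuous marginals, a continuous real cost, and a plan which has ICM support and is not optimal for {\rm(P$_\infty$)}.
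\end{enumerate}
\end{theorem}

Thus the patterns for which monotonicity implies optimality, for all compact metric spaces and all continuous real costs, are exactly the following.
\begin{center}
\smallskip
\begin{tabular}{c|cc}
 & absolutely continuous marginals & arbitrary marginals\\ \hline
(P) & acyclic & hierarchical\\
(P$_\infty$) & nested & nested
\end{tabular}
\smallskip
\end{center}
In the multistochastic problem with Lebesgue marginals, sufficiency fails for every nontrivial continuous cost.

\begin{theorem}\label{thm:generic}
Assume that $V\notin\Hc$ and that any two indices lie in a common member of $\Hc$, as is the case for the pattern of all $k$-element sets with $2\le k<N$. Let $X=[0,1]^N$ and let each $\mu_A$ be the Lebesgue measure. Then the rigid plans form a dense $G_\delta$ subset of $\Pi$ for the weak topology. Consequently, for every continuous $c:X\to\R$, either $c$ has the form $\sum_{A\in\Hc}c_A(x_A)$ and all plans are optimal for {\rm(P)}, or a generic plan is CM and not optimal for {\rm(P)}.
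\end{theorem}

This applies, for instance, to the cost $x_1x_2x_3$ with three Lebesgue pair marginals, studied in \cite{GKZ1}.

For two marginals, sufficiency was established in \cite{Pra,ST,BGMS}; see the survey \cite{DKW}. For the pattern of $N$ singletons, Theorem \ref{thm:int}(a) is due to Griessler \cite{Gri}, and Theorem \ref{thm:sup}(a) is the main result of De Pascale and Kausamo \cite{DK}, which is our starting point. Petrache \cite{Pet} showed that, already for that pattern, some restriction on the cost is needed. The necessity part of Theorem \ref{thm:int}(a) is a case of the monotonicity principle for linear constraints of Beiglb\"ock and Griessler \cite{BG}; see also Zaev \cite{Zae}. The converse of that principle was proved for the martingale constraint on the line in \cite{BJ}. For overlapping marginals, the closest result known to us is in \cite{GKZ2}: an optimal multistochastic plan need not admit dual potentials, even non-integrable ones.

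As in \cite{DK}, we approximate a monotone plan $\gamma$ by finitely supported measures on the monotone set, and we rebuild a second plan $\gamma'$ cube by cube. In \cite{DK} one discretisation serves for all $\gamma'$, and the proof ends by $\Gamma$-convergence. With overlaps, weak approximation is too coarse for this. For $\{12,23\}$, a measure whose atoms have distinct middle coordinates has no competitor but itself. We therefore adapt the discretisation to $\gamma'$. For nested patterns this can be done exactly. For an acyclic pattern with $n$ members we add up $n$ different discretisations of $\gamma$, cut them along the overlaps, and reassemble the pieces into $n-1$ approximate copies of $\gamma$ and one of $\gamma'$. If $\gamma'$ is cheaper, this lowers an integral but need not lower a supremum, which accounts for the two different rows of the table. The rigid plans come from an arithmetic construction.

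\section{Preliminary results}
\subsection{Patterns and their traces}
Let $\Hc$ be acyclic. Joining each $A_j$ to $A_{p(j)}$ gives a tree $T$ with vertex set $\Hc$. By \eqref{rip}, the members containing a given index span a subtree. Removing an edge $AB$ splits $T$ into a part containing $A$ and a part containing $B$. If $U_A$ and $U_B$ are the unions of the members in these two parts, it follows that
\begin{equation}\label{cut}
U_A\cup U_B=V,\qquad U_A\cap U_B=A\cap B.
\end{equation}

For any pattern, we call two distinct indices \emph{adjacent} if they lie in a common member. We use the following theorem of Beeri, Fagin, Maier and Yannakakis \cite{BFMY}: \emph{a pattern is acyclic if and only if its adjacency graph has no induced cycle of length at least four and each clique of this graph is contained in a member.}

The \emph{trace} of $\Hc$ on $W\subset V$ is the pattern on $W$ formed by the maximal sets among the $A\cap W$, $A\in\Hc$. We denote by $\mathsf C_m$ the cycle $\{\{1,2\},\dots,\{m-1,m\},\{m,1\}\}$, and by $\mathsf S_m$ the pattern of all $(m-1)$-element subsets of $\{1,\dots,m\}$.

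\begin{lemma}\label{traces}
The following hold up to relabelling of the indices.
\begin{enumerate}
\item[(i)] A pattern which is not acyclic has a trace $\mathsf C_m$ with $m\ge4$, or $\mathsf S_m$ with $m\ge3$.
\item[(ii)] An acyclic pattern which is not hierarchical has the trace $\mathsf P$.
\item[(iii)] A hierarchical pattern which is not nested has the trace $\mathsf D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is a standard consequence of the theorem just quoted. Take for $W$ an induced cycle of length at least four, or a minimal clique contained in no member.

(ii) There are members $A,B,B'$ and indices $u\in(A\cap B)\setminus B'$ and $v\in(A\cap B')\setminus B$. The set $B\cup\{v\}$ lies in no member, so it is not a clique, and some $a\in B$ is not adjacent to $v$. Likewise some $b\in B'$ is not adjacent to $u$. Then $a,u,v,b$ are distinct and form a path. This path is induced, since an edge $ab$ would give an induced cycle of length four.

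(iii) Let $\Hc_i$ be the family of members containing $i$. Two such families are disjoint or comparable. Indeed, if $A\in\Hc_i\cap\Hc_j$, $B\in\Hc_i\setminus\Hc_j$ and $B'\in\Hc_j\setminus\Hc_i$, then $A\cap B$ and $A\cap B'$ are incomparable.

Take incomparable overlaps $S=A\cap B$ and $S'=A'\cap B'$, and indices $u\in S\setminus S'$ and $v\in S'\setminus S$. Neither of $\Hc_u,\Hc_v$ contains the other, so they are disjoint. Choose $a\in A\setminus B$ and $b\in B\setminus A$. The families $\Hc_a$ and $\Hc_b$ are incomparable, hence disjoint. Each of them meets $\Hc_u$ without containing it, hence is contained in it. In the same way we find $a',b'$ such that $\Hc_{a'}$ and $\Hc_{b'}$ are disjoint subfamilies of $\Hc_v$. The trace on these six indices is $\{au,ub,a'v,vb'\}$.
\end{proof}

\subsection{Gluing and cubature}
We write $\|\cdot\|$ for the total variation norm. The first lemma is the usual gluing lemma with an error term.

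\begin{lemma}\label{glue}
Let $A_1,\dots,A_n$ cover $V$ and satisfy \eqref{rip}, and put $S_j=A_j\cap A_{p(j)}$. Let $\nu^j$ be finitely supported measures on $X_{A_j}$ and let
\[
\delta=\sum_{j\ge2}\big\|\nu^j_{S_j}-\nu^{p(j)}_{S_j}\big\|.
\]
There is a finitely supported measure $\beta$ on $X$ with $\beta_{A_j}\le\nu^j$ for all $j$ and $\|\beta\|\ge\|\nu^1\|-\delta$. If $\delta=0$, then $\beta_{A_j}=\nu^j$ for all $j$.
\end{lemma}

\begin{proof}
Put $\beta^1=\nu^1$. Given $\beta^{j-1}$ on $X_{A_1\cup\dots\cup A_{j-1}}$, let $\kappa=\min\{\beta^{j-1}_{S_j},\nu^j_{S_j}\}$. Over each atom of $\kappa$, couple independently the conditional laws of $\beta^{j-1}$ and $\nu^j$. Let $\beta^j$ be the sum of these couplings with the weights $\kappa$. Its two projections are dominated by $\beta^{j-1}$ and $\nu^j$. Since $\beta^{j-1}_{S_j}\le\nu^{p(j)}_{S_j}$, the mass lost in this step is at most $\|\nu^j_{S_j}-\nu^{p(j)}_{S_j}\|$. Take $\beta=\beta^n$. If $\delta=0$, then $\beta$ and all the $\nu^j$ have the same mass, so the inequalities are equalities.
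\end{proof}

We recall Richter's theorem \cite{Ric,BT}: \emph{if a probability measure $\gamma$ is concentrated on $\Gamma$ and $F$ is a $\gamma$-integrable map into a finite-dimensional space, then $\int F\,d\gamma=\int F\,d\alpha$ for some finitely supported probability measure $\alpha$ on $\Gamma$.} It can be iterated along a chain, as is done for martingales in \cite{BN}.

\begin{lemma}\label{cubature}
Let $\emptyset=S_0\subset S_1\subset\dots\subset S_r\subset V$, and let $\gamma\in\mathcal P(X)$ be concentrated on a Borel set $\Gamma$. Let $F_0,\dots,F_r$ be bounded Borel maps into finite-dimensional spaces, with $E_\gamma[F_j\,|\,x_{S_j}]=0$. There is a finitely supported probability measure $\alpha$ on $\Gamma$ such that $(F_j\alpha)_{S_j}=0$ for all $j$.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being Richter's theorem. Let $(\gamma^s)$ be the disintegration of $\gamma$ with respect to $x_{S_1}$, and put $\Phi(s)=\int F_0\,d\gamma^s$. For all $s$ in a set $G$ of full measure, $\gamma^s$ is concentrated on $\Gamma^s=\Gamma\cap\{x_{S_1}=s\}$, $\int F_1\,d\gamma^s=0$, and $E_{\gamma^s}[F_j\,|\,x_{S_j}]=0$ for $j\ge2$. For $s\in G$ we apply the inductive hypothesis to $\gamma^s$, the chain $\emptyset\subset S_2\subset\dots\subset S_r$, and the maps $(F_0-\Phi(s),F_1),F_2,\dots,F_r$. This gives a measure $\alpha^s$ on $\Gamma^s$. Richter's theorem provides finitely many $s\in G$ and convex weights $w_s$ with $\sum w_s\Phi(s)=0$. Take $\alpha=\sum w_s\alpha^s$.
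\end{proof}

\section{Discretisation of costs, plans and marginals}

A \emph{grid} $\Qc$ is the partition of $X$ into the \emph{cubes} $Q=\prod_iQ_i$ determined by finite Borel partitions of the spaces $X_i$.

\begin{lemma}\label{step}
Let $c$ be continuous and satisfy \eqref{bound}, and let $\varepsilon>0$. There are a grid, a function $\hat c$ constant on its cubes, and a nonnegative Borel function $g(x)=\sum_{A\in\Hc}g_A(x_A)$, such that $|c-\hat c|\le g$ on $X$ and $\int g\,d\gamma<\varepsilon$ for all $\gamma\in\Pi$.
\end{lemma}

\begin{proof}
Let $n=|\Hc|$. Choose $M>0$ with $\sum_A\int(h_A-M)^+d\mu_A<\varepsilon/3$, and then compact sets $K_i\subset X_i$ with $nM\sum_i\mu_{\{i\}}(X_i\setminus K_i)<\varepsilon/3$. Partition $X_i$ into $X_i\setminus K_i$ and finitely many subsets of $K_i$, so small that $c$ oscillates by less than $\varepsilon/3$ on each cube contained in $\prod_iK_i$. On each such cube let $\hat c$ be one of the values taken there by $c$, and let $\hat c=0$ elsewhere. We can take
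\[
g(x)=\frac\varepsilon3+\sum_A(h_A(x_A)-M)^++nM\sum_i\one_{X_i\setminus K_i}(x_i).\qedhere
\]
\end{proof}

Let $\gamma\in\Pi$ and let $\Qc$ be a grid. For $A\in\Hc$ we fix a disintegration $(\gamma^y)_{y\in X_A}$ of $\gamma$ with respect to $x_A$, and we set
\[
f^\gamma_{Q,A}(y):=\gamma^y(Q),\qquad Q\in\Qc.
\]
For $\mu_A$-almost every $y$,
\begin{equation}\label{weights}
\sum_Qf^\gamma_{Q,A}(y)=1,\qquad f^\gamma_{Q,A}(y)=0\quad\text{if }y\notin\prod_{i\in A}Q_i\text{ or }\gamma(Q)=0.
\end{equation}
Moreover, if $A,B\in\Hc$ and $S=A\cap B$, then
\begin{equation}\label{consistent}
E_{\mu_A}[f^\gamma_{Q,A}\,|\,x_S]=E_\gamma[\one_Q\,|\,x_S]=E_{\mu_B}[f^\gamma_{Q,B}\,|\,x_S]\qquad\mu_S\text{-a.e.}
\end{equation}

We need finitely supported substitutes for the marginals for which \eqref{consistent} remains nearly true. Let $\Dc$ consist of the members of $\Hc$, the overlaps, and the empty set.

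\begin{definition}
A \emph{sampling} of the marginals is a sequence, indexed by $k$, of families $(m^k_D)_{D\in\Dc}$ of random finitely supported measures on the spaces $X_D$, with $m^k_\emptyset$ of mass one, such that:
\begin{enumerate}
\item[(S1)] $\E\int f\,dm^k_D=\int f\,d\mu_D$ for all $D\in\Dc$ and all Borel $f\ge0$;
\item[(S2)] if $A\in\Hc$, $S\in\Dc$, $S\subset A$, and $f$ is a bounded Borel function on $X_A$, then
\[
\lim_{k\to\infty}\E\,\big\|(f\,m^k_A)_S-E_{\mu_A}[f\,|\,x_S]\,m^k_S\big\|=0.
\]
\end{enumerate}
\end{definition}

We do not require $m^k_S$ to be the projection of $m^k_A$. By (S1), a given $\mu_D$-null set almost surely contains no atom of $m^k_D$. In particular, (S2) does not depend on the version of the conditional expectation.

\begin{proposition}\label{sampling}
A sampling exists if the marginals are absolutely continuous. It also exists, for arbitrary marginals, if $\Hc$ is hierarchical.
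\end{proposition}

\begin{proof}
In the first case write $\lambda_D=\bigotimes_{i\in D}\lambda_i$ and $\mu_D=\rho_D\lambda_D$, with finite Borel densities and $\rho_\emptyset=1$. Let $\lambda^k_i$ be the empirical measure of $k$ independent points with law $\lambda_i$, drawn independently for different $i$. Put $\lambda^k_D=\bigotimes_{i\in D}\lambda^k_i$ and $m^k_D=\rho_D\lambda^k_D$. Then (S1) holds. With $F=f\rho_A$, the expectation in (S2) equals
\[
\Delta_k(F):=\int_{X_S}\E\,\Big|\int F(s,\cdot)\,d\big(\lambda^k_{A\setminus S}-\lambda_{A\setminus S}\big)\Big|\,d\lambda_S(s),
\]
because $\lambda^k_S$ is independent of $\lambda^k_{A\setminus S}$. The integral against $\lambda^k_{A\setminus S}$ is an average over multi-indices. Two of its terms are independent unless their multi-indices agree in some position, which happens for a fraction at most $N/k$ of the pairs. Estimating the variance, we get $\Delta_k(F)\le\|F\|_\infty\sqrt{N/k}$ for bounded $F$. Since $\Delta_k$ is subadditive and $\Delta_k(F)\le2\|F\|_{L^1(\lambda_A)}$, it follows that $\Delta_k(F)\to0$ for every integrable $F$.

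Let now $\Hc$ be hierarchical. If an overlap $B\cap B'$ is contained in $A\in\Hc$, then it is the smaller of the sets $A\cap B$ and $A\cap B'$. So the elements of $\Dc$ contained in $A$ form a chain, and each nonempty $D\in\Dc$ has a largest proper subset $D^-$ in $\Dc$.

We define a random finite list of points of $X_D$ by induction, starting with the only point of $X_\emptyset$. For each entry $y$ of the list of $D^-$ we draw $k$ independent points from the conditional law of $\mu_D$ given $x_{D^-}=y$. These points form the list of $D$, and $m^k_D$ is its empirical measure. Each entry has law $\mu_D$, which gives (S1). Estimating the conditional variance in each group of $k$ points, we obtain
\[
\E\,\big\|(f\,m^k_D)_{D^-}-E_{\mu_D}[f\,|\,x_{D^-}]\,m^k_{D^-}\big\|\le\|f\|_\infty/\sqrt k.
\]
One passes from $A$ to $S$ in at most $N$ steps $D\mapsto D^-$, and projections do not increase the norm. Hence the expectation in (S2) is at most $N\|f\|_\infty/\sqrt k$.
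\end{proof}

\section{Finite competitors and conclusions}
In the first two subsections we fix two plans $\gamma,\gamma'\in\Pi$, a Borel set $\Gamma$ with $\gamma(\Gamma)=1$, and a grid $\Qc$.

\subsection{The $\sup$ case.}

\begin{proposition}\label{exact}
Let $\Hc$ be nested, and let $E$ be a Borel set with $\gamma(E)>0$. There are a finitely supported measure $\alpha$ on $\Gamma$ with $\alpha(E)>0$ and a competitor $\alpha'$ concentrated on the union of the cubes $Q$ with $\gamma'(Q)>0$.
\end{proposition}

\begin{proof}
After removing a $\gamma$-null set from $\Gamma$, we may assume that \eqref{weights} holds for $\gamma'$ at $y=x_A$, for all $x\in\Gamma$ and $A\in\Hc$. For each edge $AB$ of $T$ and each cube $Q$ consider the function
\[
x\mapsto f^{\gamma'}_{Q,A}(x_A)-f^{\gamma'}_{Q,B}(x_B).
\]
Since $\gamma$ has the marginals $\mu_A$ and $\mu_B$, formula \eqref{consistent} for $\gamma'$ shows that this function has zero conditional expectation under $\gamma$ given $x_{A\cap B}$. The sets $A\cap B$ form a chain. We can therefore apply Lemma \ref{cubature} to all these functions, grouped according to the overlap, including $\one_E-\gamma(E)$ among the components of $F_0$. We obtain a measure $\alpha$ on $\Gamma$ with $\alpha(E)=\gamma(E)$ and
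\[
\big(f^{\gamma'}_{Q,A}\,\alpha_A\big)_{A\cap B}=\big(f^{\gamma'}_{Q,B}\,\alpha_B\big)_{A\cap B}
\]
for all edges and all cubes. By Lemma \ref{glue}, for each $Q$ there is a measure $\beta^Q$ with marginals $f^{\gamma'}_{Q,A}\alpha_A$, $A\in\Hc$. By \eqref{weights} it is concentrated on $Q$, it vanishes if $\gamma'(Q)=0$, and $\alpha'=\sum_Q\beta^Q$ is a competitor of $\alpha$.
\end{proof}

\subsection{The integral case.}

\begin{proposition}\label{approx}
Let $\Hc$ be acyclic with $n$ members, and assume that the marginals admit a sampling. Let $g:X\to[0,\infty)$ be Borel with $\int g\,d\gamma<\varepsilon$. For every $\eta>0$ there are a finitely supported measure $\alpha$ on $\Gamma$ and a competitor $\alpha'$ such that $\int g\,d\alpha\le2n\varepsilon$ and
\[
\big|(\alpha'-\alpha)(Q)-(\gamma'-\gamma)(Q)\big|\le\eta\qquad\text{for all }Q\in\Qc.
\]
\end{proposition}

\begin{proof}
Fix $\delta>0$. The constants in $O(\delta)$ below depend only on $n$ and $|\Qc|$.

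\emph{Step 1: choice of a sample.} We claim that there are finitely supported measures $m_A$ on $X_A$, $A\in\Hc$, with the following properties.
\begin{enumerate}
\item[(i)] At each atom $y$ of $m_A$, \eqref{weights} holds for both plans, and $\gamma^y$ is concentrated on $\Gamma\cap\{x_A=y\}$.
\item[(ii)] $\sum_A\int\big(\int g\,d\gamma^y\big)\,dm_A(y)\le2n\varepsilon$.
\item[(iii)] For $\sigma\in\{\gamma,\gamma'\}$, all cubes $Q$, all members $A$ and all edges $AB$ of $T$,
\[
\Big|\int f^\sigma_{Q,A}\,dm_A-\sigma(Q)\Big|\le\delta,\qquad
\big\|(f^\sigma_{Q,A}m_A)_{A\cap B}-(f^\sigma_{Q,B}m_B)_{A\cap B}\big\|\le\delta.
\]
\end{enumerate}
Indeed, by (S1) the measures $m^k_A$ satisfy (i) almost surely. By (S1) and Markov's inequality they satisfy (ii) with probability at least $1/2$. By \eqref{consistent} and (S2), used with $S=\emptyset$ and $S=A\cap B$, they satisfy (iii) with probability tending to one.

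\emph{Step 2: $n$ discretisations of $\gamma$.} For each atom $y$ of $m_A$, Richter's theorem gives a finitely supported probability measure on $\Gamma\cap\{x_A=y\}$ which assigns the same masses to the cubes and the same integral to $g$ as $\gamma^y$. Let $\alpha^A$ be the sum of these measures with the weights $m_A(\{y\})$. Then
\[
(\alpha^A)_A=m_A,\qquad(\one_Q\alpha^A)_A=f^\gamma_{Q,A}m_A.
\]
We put $\alpha=\sum_A\alpha^A$. By (ii) and (iii), $\int g\,d\alpha\le2n\varepsilon$ and $\alpha(Q)=n\gamma(Q)+O(\delta)$.

\emph{Step 3: reassembling.} Fix a cube $Q$. Lemma \ref{glue}, applied to the measures $f^{\gamma'}_{Q,A}m_A$, gives a measure $\beta^{0,Q}$ concentrated on $Q$ with
\begin{equation}\label{piece0}
\beta^{0,Q}_D\le f^{\gamma'}_{Q,D}\,m_D\quad(D\in\Hc),\qquad\|\beta^{0,Q}\|=\gamma'(Q)+O(\delta).
\end{equation}
Next let $e=AB$ be an edge of $T$, and let $U_A,U_B$ be as in \eqref{cut}. We apply Lemma \ref{glue} to these two sets and to the measures
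\[
(\one_Q\alpha^B)_{U_A}\qquad\text{and}\qquad(\one_Q\alpha^A)_{U_B}.
\]
So on each side of the edge we use the discretisation attached to the opposite endpoint. The projections of these measures on $X_{A\cap B}$ are those of $f^\gamma_{Q,B}m_B$ and $f^\gamma_{Q,A}m_A$, which differ by at most $\delta$. We obtain a measure $\beta^{e,Q}$ concentrated on $Q$ with
\begin{equation}\label{piecee}
\beta^{e,Q}_D\le(\one_Q\alpha^{e(D)})_D\quad(D\in\Hc),\qquad\|\beta^{e,Q}\|=\gamma(Q)+O(\delta),
\end{equation}
where $e(D)$ is the endpoint of $e$ which is farther from $D$ in $T$.

Let $\beta=\sum_Q\big(\beta^{0,Q}+\sum_e\beta^{e,Q}\big)$. For fixed $D$, the map $e\mapsto e(D)$ is a bijection from the edges of $T$ onto $\Hc\setminus\{D\}$. Hence \eqref{piece0} and \eqref{piecee} give
\[
\beta_D\le m_D+\sum_{A\neq D}(\alpha^A)_D=\alpha_D,\qquad
\beta(Q)=\gamma'(Q)+(n-1)\gamma(Q)+O(\delta).
\]

\emph{Step 4: correction of the marginals.} The measures $\alpha_D-\beta_D$ are nonnegative. They agree on the overlaps, being projections of one signed measure. By Lemma \ref{glue} they are the marginals of a measure $\rho\ge0$, and $\|\rho\|=\|\alpha\|-\|\beta\|=O(\delta)$. Thus $\alpha'=\beta+\rho$ is a competitor of $\alpha$, and $(\alpha'-\alpha)(Q)=(\gamma'-\gamma)(Q)+O(\delta)$. It remains to take $\delta$ small.
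\end{proof}

\subsection{Rigid plans.}
For the pattern $\{12,23,13\}$, the difference of two competitors is a weighted Latin trade. The use of torsion below was suggested by the embeddings of spherical Latin trades in finite abelian groups \cite{CW,DHK}. The Latin squares of high girth of \cite{KSSS} are finite analogues of our rigid sets. The proof does not use these results. By the \emph{uniform} measure on a product of finite sets we mean the product of the uniform probability measures.

\begin{proposition}\label{rigid}
Let $Y_{1,0},\dots,Y_{N,0}$ be finite sets, and let $p_0$ be a probability measure on their product whose $A$-marginals, $A\in\Hc$, are uniform. Assume one of the following:
\begin{enumerate}
\item[(I)] $V\notin\Hc$, and any two indices lie in a common member of $\Hc$;
\item[(II)] $\Hc=\mathsf C_N$ with $N\ge4$, and each $Y_{i,0}$ is a single point.
\end{enumerate}
Then there are nontrivial finite abelian groups $G_0,G_1,\dots$ and a probability measure $\gamma$ on $\prod_iY_i$, where $Y_i=Y_{i,0}\times G_0\times G_1\times\cdots$, which projects to $p_0$, has uniform $A$-marginals for all $A\in\Hc$, and has rigid support.

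If each $Y_{i,0}$ is a single point, there are also a plan $\gamma'$ with the same marginals and a continuous cost equal to $1$ on $\supp\gamma$ and to $0$ on $\supp\gamma'$.
\end{proposition}

\begin{proof}
\emph{Step 1: a linear map.} We define $L:\Z^N\to\Z^r$ as follows. In case (I), $r=1$ and $L\xi=\xi_1+\dots+\xi_N$. In case (II), $r=N-2$ and
\[
(L\xi)_l=\xi_{l+1}-\xi_l-\xi_N,\qquad l=1,\dots,N-2.
\]
In both cases:
\begin{enumerate}
\item[(L1)] for each $A\in\Hc$, $L$ maps $\{\xi~|~\xi_A=0\}$ onto $\Z^r$;
\item[(L2)] $(L^{\mathsf T}L)_{ii'}=0$ unless $i$ and $i'$ lie in a common member of $\Hc$.
\end{enumerate}
This is clear in case (I). In case (II), if $A=\{l,l+1\}$ with $l\le N-2$, we solve the $l$-th equation of $L\xi=w$ for $\xi_N$, and then the other equations successively. If $A=\{1,N\}$ or $A=\{N-1,N\}$, we solve the equations successively from the corresponding end. This proves (L1), and (L2) follows from
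\[
|L\xi|^2=\sum_{l=1}^{N-2}(\xi_{l+1}-\xi_l)^2-2\xi_N(\xi_{N-1}-\xi_1)+(N-2)\xi_N^2.
\]

\emph{Step 2: the plan.} Let $q_0,q_1,\dots$ be a sequence of primes in which every prime occurs infinitely often. Suppose that $p_j$ has been defined on $\prod_iY_{i,j}$, and let $\Gamma_j$ be its support. Let $G_j$ be the vector space over $\F_{q_j}$ with a basis $(b_{t,l})$ indexed by $t\in\Gamma_j$ and $1\le l\le r$, and put $Y_{i,j+1}=Y_{i,j}\times G_j$. We define $p_{j+1}$ as the law of $((t_i,\xi_i))_{i\in V}$, where $t$ has law $p_j$ and, given $t$, the vector $\xi\in G_j^N$ is uniformly distributed among the solutions of
\begin{equation}\label{lift}
(L\xi)_l=b_{t,l},\qquad l=1,\dots,r.
\end{equation}
By (L1), each value of $\xi_A$ extends to the same positive number of solutions. So $\xi_A$ is uniform and independent of $t$, and $p_{j+1}$ has uniform $A$-marginals. Let $\gamma$ be the projective limit of the $p_j$. Its support $\Gamma$ consists of the points $t$ whose truncation $t^{(j)}$ lies in $\Gamma_j$ for every $j$.

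\emph{Step 3: integer interpolation.} Let $F\subset\Gamma$ be finite, with projections $F_i\subset Y_i$. For a family $\zeta$ of functions $\zeta_i$ on $F_i$ and for $x\in\prod_iF_i$, we write $L\zeta(x)=L(\zeta_1(x_1),\dots,\zeta_N(x_N))$. We claim that every map $F\to\Z^r$ is the restriction of $L\zeta$ for some integer-valued $\zeta$.

Otherwise the cokernel of $\zeta\mapsto L\zeta|_F$ is a nonzero finitely generated abelian group, so it maps onto $\F_q$ for some prime $q$. This gives coefficients $\kappa_{t,l}\in\F_q$, not all zero, such that
\[
\sum_{t\in F}\sum_{l=1}^r\kappa_{t,l}\,(L\zeta(t))_l=0
\]
for all $\F_q$-valued $\zeta$, and hence for all $\zeta$ with values in a vector space over $\F_q$. Choose $j$ with $q_j=q$, so large that the truncations $t^{(j)}$, $t\in F$, are distinct. Let $\zeta_i(y)$ be the $G_j$-coordinate of $y\in Y_i$. By \eqref{lift} we get $\sum_{t,l}\kappa_{t,l}\,b_{t^{(j)},l}=0$, which contradicts the linear independence of the basis.

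\emph{Step 4: rigidity.} Let $\alpha$ have finite support $F\subset\Gamma$, and let $\alpha'\sim\alpha$. Then $\alpha'$ is concentrated on $\prod_iF_i$. For integer-valued $\zeta,\zeta'$, the components of $L\zeta$ have the same integrals under $\alpha$ and $\alpha'$. By (L2), so does the scalar product $L\zeta\cdot L\zeta'$.

Fix $t\in F$ and $l\le r$, and let $\mathbf e_l$ be the $l$-th basis vector of $\Z^r$. By Step 3 there is an integer-valued $\zeta$ with $L\zeta=\one_{\{t\}}\mathbf e_l$ on $F$. For $w\in\Z^r$ we have $|w|^2-w_l\ge0$, with equality only for $w\in\{0,\mathbf e_l\}$. Since
\[
\int\big(|L\zeta|^2-(L\zeta)_l\big)\,d\alpha'=\int\big(|L\zeta|^2-(L\zeta)_l\big)\,d\alpha=0,
\]
there is a set $E\subset\supp\alpha'$ such that $L\zeta=\one_E\,\mathbf e_l$ on $\supp\alpha'$. Integrating $(L\zeta)_l$ gives $\alpha'(E)=\alpha(\{t\})$.

Let $R_l=\{i~|~L_{li}\neq0\}$. For $i\in R_l$, let $\zeta'_i=\one_{F_i\setminus\{t_i\}}$, and let the other components of $\zeta'$ vanish. Then
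\[
L_{li}\,\alpha'\big(E\cap\{x_i\neq t_i\}\big)=\int L\zeta\cdot L\zeta'\,d\alpha'=\int L\zeta\cdot L\zeta'\,d\alpha=0.
\]
We conclude that
\begin{equation}\label{dominate}
\alpha'\big(\{x_{R_l}=t_{R_l}\}\big)\ge\alpha(\{t\})\qquad\text{for all }t\in F\text{ and }l\le r.
\end{equation}
In case (I) we have $R_1=V$, so $\alpha'\ge\alpha$. The masses are equal, and hence $\alpha'=\alpha$.

In case (II) we have $R_l=\{l,l+1,N\}$. For each $i<N$, a point of $\Gamma$ is determined by its coordinates $i$ and $N$. This follows by induction on $j$, because $t$, $\xi_i$ and $\xi_N$ determine $\xi$ in \eqref{lift}. So the sets in \eqref{dominate} are disjoint for fixed $l$, and comparing masses gives $\alpha'_{R_l}=\alpha_{R_l}$. Each atom $x$ of $\alpha'$ thus agrees on $R_l$ with some $t^l\in F$. The points $t^l$ and $t^{l+1}$ agree on $\{l+1,N\}$, so they coincide. As the sets $R_l$ cover $V$, we get $x\in F$. Now $\alpha'_{R_1}=\alpha_{R_1}$ gives $\alpha'=\alpha$.

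\emph{Step 5: a second plan.} Suppose that the sets $Y_{i,0}$ are single points, so that $\Gamma_0=\{t\}$. Let $c$ be the indicator function of the open and closed set where the $G_0$-coordinates $\xi$ satisfy $(L\xi)_1=b_{t,1}$. Let $\gamma'$ be the image of $\gamma$ under the translation of $\xi_1$ by a nonzero element of $G_0$. The marginals remain uniform. We have $c=1$ on $\supp\gamma$ and, since $L_{11}=\pm1$, $c=0$ on $\supp\gamma'$.
\end{proof}

\subsection{Three counterexamples and proof of the main theorems.}
The first example rests on the non-amenability of the free group.

\begin{example}[The pattern $\mathsf P$, integral case]\label{ex:free}
We denote the coordinates by
\[
(a,u,v,b)\in\Z_3\times SO(3)\times SO(3)\times\Z_3,\qquad\Z_3=\Z/3\Z.
\]
Let $g_0,g_1,g_2$ freely generate a subgroup of $SO(3)$; see \cite{Wag}. Let $s$ be uniform in $\Z_3$, and let $U$ be independent of $s$ and Haar distributed. Let $\gamma$ and $\gamma'$ be the laws of
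\[
(s,U,g_sU,s)\qquad\text{and}\qquad(s+1,U,g_sU,s+1).
\]
They have the same marginals in $(a,u)$, $(u,v)$ and $(v,b)$, because $g_sU$ is also independent of $s$. The three compact sets $\{v=g_su\}$ are disjoint. On the one with index $s$ we put
\[
c=\begin{cases}0&\text{if }a=b=s,\\-1&\text{if }a=b=s+1,\\4&\text{otherwise,}\end{cases}
\]
and we extend $c$ continuously to $X$. Then $C[\gamma]=0>-1=C[\gamma']$.

We show that $\supp\gamma$ is CM. Let $\alpha$ be a finitely supported measure on it. We view each atom as an edge $(u,g_su)$ of colour $s$ in a bipartite graph between two copies of $SO(3)$. Edges with a common vertex have different colours. A cycle would therefore give a nontrivial reduced word in $g_0,g_1,g_2$ equal to the identity, so the graph is a forest.

Choose a root in each component. For a root $w$ put $\varphi_w=0$ on $\Z_3$. For any other vertex $w$, let $s_w$ be the colour of the edge to its parent, and put
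\[
\varphi_w(s_w)=2,\qquad\varphi_w(s_w+1)=0,\qquad\varphi_w(s_w+2)=1.
\]
Then $\varphi_w(s+1)-\varphi_w(s)$ equals $-2$ if $s=s_w$, and $1$ otherwise. For an edge $(u,v)$ of colour $s$ define
\[
\Phi(a,u,v,b)=\varphi_u(a)-\varphi_u(s)+\varphi_v(b)-\varphi_v(s).
\]
We always have $\Phi\le4$, and $\Phi=0$ if $a=b=s$. If $a=b=s+1$, the endpoint farther from the root contributes $-2$, and the other endpoint contributes at most $1$. Thus $\Phi\le c$. A competitor $\alpha'$ lives over the same edges as $\alpha$, and $\Phi$ is a sum of functions of $(a,u)$, $(u,v)$ and $(v,b)$. Hence
\[
C[\alpha']\ge\int\Phi\,d\alpha'=\int\Phi\,d\alpha=0=C[\alpha].
\]
\end{example}

The second example uses an infinite cascade of decreasing masses, an idea taken from \cite{Pet}.

\begin{example}[The pattern $\mathsf P$, $\sup$ case]\label{ex:cascade}
Let $Z\subset\Z_3\times[0,1]$ be the closure of the set of points $z_n=(n\bmod3,\,2^{-n})$, $n\ge0$. It is compact and countable, with three limit points. Let $\tau:Z\to Z$ be given by $\tau(i,y)=(i+1,y/2)$. The coordinates are
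\[
(a,u,v,b)\in\{0,1\}\times Z\times Z\times\{0,1,2\}.
\]
Let $j=j(u,v)\in\{0,1,2\}$ be the first component of $v$ minus that of $u$, modulo $3$. We call $(u,\tau^ju)$ an \emph{edge} of type $j$. The edges ending at $z_0$ have type $0$, those ending at $z_1$ have types $0,1$, and those ending at any other point have types $0,1,2$, each type occurring once. Let $\pi_v$ be the permutation of $\{0,1,2\}$ equal to the identity for $v=z_0$, to $(0\,1)$ for $v=z_1$, and to $(0\,1\,2)$ otherwise.

Let $\theta\in(0,1)$ solve $\theta+\theta^2=1$, and let $\omega$ be the probability measure giving each edge $(z_n,z_{n+j})$ a mass proportional to $\theta^{n+j}$. Let $\gamma$ and $\gamma'$ be the images of $\omega$ under
\[
(u,v)\mapsto(\one_{j\neq0},u,v,j)\qquad\text{and}\qquad(u,v)\mapsto(\one_{j=0},u,v,\pi_v(j)).
\]
Their $(u,v)$-marginals are $\omega$. Their $(a,u)$-marginals agree because $\theta^n=\theta^{n+1}+\theta^{n+2}$. Their $(v,b)$-marginals agree because all edges ending at $v$ have the same mass. The spaces being countable, the marginals are absolutely continuous. The set $O=\{a=\one_{j=0},\ b=\pi_v(j)\}$ is open and closed, so $c=1-\one_O$ is continuous, and $C_\infty[\gamma]=1>0=C_\infty[\gamma']$.

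To see that $\supp\gamma$ is ICM, it suffices to show that a finitely supported measure $\alpha$ on $\supp\gamma$ with a competitor concentrated on $O$ is zero. The two measures give the same masses to the edges. By the equality of the $(v,b)$-marginals, all edges ending at $v$ have the same mass $w(v)$. The equality of the $(a,u)$-marginals then reads
\[
w(u)=w(\tau u)+w(\tau^2u)\qquad\text{for all }u\in Z.
\]
So there is no largest $n$ with $w(z_n)>0$. As $w$ has finite support, $w(z_n)=0$ for all $n$. Summing the equation over the three limit points shows that $w$ vanishes there as well.
\end{example}

The third example uses an irrational rotation, as do the examples in \cite{AP,DK}. Here the overlaps allow the cost to be continuous.

\begin{example}[The pattern $\mathsf D$, $\sup$ case]\label{ex:rotation}
The coordinates are $(a,u,b,a',v,b')$, with $u,v\in\R/\Z$ and $a,b,a',b'\in\{0,1\}$. Let $\vartheta$ be irrational, and let $s\in\{0,1\}$ and $U\in\R/\Z$ be independent and uniform. Let $\gamma$ and $\gamma'$ be the laws of
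\[
(s,U,s,s,U+s\vartheta,s)\qquad\text{and}\qquad(s,U,1-s,s,U+s\vartheta,1-s).
\]
For both, the four prescribed marginals are products of uniform measures. Let $c=0$ if $a\neq b$ and $a'\neq b'$, and $c=1$ otherwise. Then $C_\infty[\gamma]=1>0=C_\infty[\gamma']$.

A finitely supported measure on $\supp\gamma$ is given by weights $w(u,s)$. Suppose that it has a competitor concentrated on $\{c=0\}$. The marginals in $(a,u)$ and $(u,b)$ give $w(u,0)=w(u,1)$. Those in $(a',v)$ and $(v,b')$ give $w(v,0)=w(v-\vartheta,1)$. The finitely supported function $w(\cdot,0)$ is thus invariant under an irrational rotation, so $w=0$. Hence $\supp\gamma$ is ICM.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:sup}]
(a) Replacing $X_i$ by $\supp\mu_{\{i\}}$, we may assume that $X$ is compact. Let $\gamma$ be concentrated on an ICM set $\Gamma$, and suppose that $C_\infty[\gamma']<M<C_\infty[\gamma]$ for some plan $\gamma'$ and some $M\in\R$. The compact set $\supp\gamma'$ lies in the open set $\{c<M\}$. So there is a grid such that all the cubes charged by $\gamma'$ lie in $\{c<M\}$. Proposition \ref{exact} with $E=\{c>M\}$ gives $\alpha$ on $\Gamma$ and $\alpha'\sim\alpha$ with $C_\infty[\alpha']<M<C_\infty[\alpha]$, a contradiction.

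(b) A counterexample for the trace of $\Hc$ on $W$ becomes one for $\Hc$ if we take $X_i$ to be a single point for $i\notin W$. By Lemma \ref{traces}, it is enough to treat $\mathsf C_m$, $\mathsf S_m$, $\mathsf P$ and $\mathsf D$. The first two are covered by the last assertion of Proposition \ref{rigid}, and the others by Examples \ref{ex:cascade} and \ref{ex:rotation}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
We first move the plans of Proposition \ref{rigid} to $[0,1]^N$. Reading the coordinates of a point of $Y_i$ as the digits of a mixed-radix expansion defines a continuous map $Y_i\to[0,1]$. It sends the uniform measure to the Lebesgue measure, and it is injective outside a countable set. We remove from the rigid support the null set of points with a coordinate in one of these countable sets. The image of what remains is a rigid Borel set which carries the image plan.

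Given $\beta\in\Pi$ and an integer $M\ge1$, let $p_0$ list the masses which $\beta$ gives to the $M^N$ cubes of side $1/M$. Its $A$-marginals are uniform. Case (I) of Proposition \ref{rigid} then yields a rigid plan in $\Pi$ which gives these cubes the same masses as $\beta$. Hence the rigid plans are dense.

Fix a distance inducing the weak topology on $\mathcal P(X)$. Let $K_\ell$ be the set of all $z\in X^\ell$ for which there are $z'\in X^\ell$ and probability vectors $w,w'\in\R^\ell$ such that $\sum_jw_j\delta_{z_j}$ and $\sum_jw'_j\delta_{z'_j}$ are competitors at distance at least $1/\ell$. It is a projection of a compact set, so it is compact. Let $\mathcal U_\ell$ be the set of plans $\gamma$ for which there is an open set $O_\ell\subset X$ with
\[
\gamma(O_\ell)>1-2^{-\ell},\qquad(O_\ell)^\ell\cap K_\ell=\emptyset.
\]
The set $\mathcal U_\ell$ is open in $\Pi$. It contains every rigid plan: take for $O_\ell$ a small neighbourhood of a compact subset of the rigid set with large mass. Conversely, let $\gamma\in\bigcap_\ell\mathcal U_\ell$. By the Borel--Cantelli lemma, $\Gamma=\liminf_\ell O_\ell$ has full measure. If a measure on a finite set $F\subset\Gamma$ had a competitor other than itself, then for all large $\ell$ we would have both $F^\ell\cap K_\ell\neq\emptyset$ and $F\subset O_\ell$, which is impossible. So the rigid plans form the $G_\delta$ set $\bigcap_\ell\mathcal U_\ell$.

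Finally, let $c$ be continuous, and let $I_i$ denote integration in $x_i$ over $[0,1]$. We have the orthogonal decomposition
\[
c=\sum_{W\subset V}c^W,\qquad c^W=\prod_{i\in W}(\mathrm{Id}-I_i)\prod_{i\notin W}I_i\,c,
\]
where $c^W$ is a continuous function of $x_W$. If $c^W=0$ whenever $W$ lies in no member of $\Hc$, then $c=\sum_Ac_A(x_A)$ and all plans have the same cost. Otherwise, take such a $W$ with $c^W\neq0$. For small $t>0$, the measures with densities $1\pm tc^W$ are plans with different costs. The minimisers of a nonconstant continuous affine function on $\Pi$ form a closed nowhere dense set, so a generic plan is rigid and not optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:int}]
(a) The monotonicity principle of \cite{BG} contains the following statement. If a probability measure minimises the integral of a real Borel cost, with finite value, subject to prescribed integrals of a family of bounded continuous functions, then it is concentrated on a set on which no finitely supported measure can be improved while keeping its mass and those integrals. Applied to the functions $\varphi(x_A)$, $\varphi\in C_b(X_A)$, it shows that optimal plans are CM.

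Conversely, let $\gamma$ be concentrated on a CM set $\Gamma$, let $\gamma'\in\Pi$, and let $\varepsilon>0$. Take the grid and the functions $\hat c$ and $g$ of Lemma \ref{step}. Under either assumption $\Hc$ is acyclic, and the marginals admit a sampling by Proposition \ref{sampling}. Given $\eta>0$, let $\alpha$ and $\alpha'$ be as in Proposition \ref{approx}. Since $g$ is a sum of functions of the $x_A$, we have $\int g\,d\alpha'=\int g\,d\alpha\le2n\varepsilon$. Therefore
\begin{align*}
0\le C[\alpha']-C[\alpha]&\le\int\hat c\,d(\alpha'-\alpha)+4n\varepsilon\\
&\le\int\hat c\,d(\gamma'-\gamma)+\eta\,|\Qc|\,\|\hat c\|_\infty+4n\varepsilon\\
&\le C[\gamma']-C[\gamma]+\eta\,|\Qc|\,\|\hat c\|_\infty+(4n+2)\varepsilon.
\end{align*}
Letting first $\eta$ and then $\varepsilon$ tend to zero gives $C[\gamma]\le C[\gamma']$.

(b) and (c) We pass to a trace as in the proof of Theorem \ref{thm:sup}(b). If $\Hc$ is acyclic and not hierarchical, we use Lemma \ref{traces}(ii) and Example \ref{ex:free}. If $\Hc$ is not acyclic, we use Lemma \ref{traces}(i) and Proposition \ref{rigid}, in which the marginals are product measures.

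For the last assertion, let $W$ be the index set of this trace. We move the plans $\gamma,\gamma'$ of Proposition \ref{rigid} to $[0,1]^W$ as in the proof of Theorem \ref{thm:generic}. They remain distinct, so $C[\gamma]>C[\gamma']$ for some polynomial $c(x_W)$, and $\gamma$ is concentrated on a rigid set $\Gamma$. We take the products of both plans with the Lebesgue measure on $[0,1]^{V\setminus W}$. Competitors for $\Hc$ project to competitors for the trace, so $\Gamma\times[0,1]^{V\setminus W}$ is CM for $c$. The first product plan is therefore CM and not optimal.
\end{proof}

\end{document}
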